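# A Dichotomy for Approximate Reasoning in Bayesian $\mathcal{ALC}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic reasoning in the description logic $\mathcal{BALC}$ reduces to finding the probability of a context that describes inconsistent worlds. We classify when this probability has a fully polynomial randomised approximation scheme (FPRAS). The classification covers every fixed $\mathcal{ALC}$ TBox, ABox schema and instance query, with independent assertions as the input. Call a justification *tight* if its consequence is lost whenever an individual is split in two. If the tight justifications have bounded treewidth, an FPRAS exists. Otherwise none exists, unless the clique problem has a randomised fixed-parameter algorithm. The main step is an unconditional structure theorem: the tight justifications of such a query have bounded treewidth only if they have bounded pathwidth.

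## 1 Introduction

The logic $\mathcal{BALC}$ (Botha et al. 2020) attaches contexts to the axioms of an $\mathcal{ALC}$ ontology and gives them probabilities through a Bayesian network (BN). Its reasoning tasks reduce to one context $\phi^\bot$, which describes the worlds with an inconsistent ontology. Botha et al. show that these tasks take exponential time. They propose weighted model counting over $\phi^\bot$ as a route to practical methods, and a comparison with systems that assume independent axioms (Zese et al. 2018). This raises the question of which ontologies allow the probability of $\phi^\bot$ to be found efficiently.

For exact computation the answer is mostly negative. Even with a fixed TBox and independent assertions, the problem is #P-hard for every query that is not first-order rewritable (Jung and Lutz 2012; Amarilli and Ceylan 2022). It is therefore natural to approximate. Sampling gives a small additive error whenever classical reasoning is tractable, but it says nothing about rare consequences, such as the failure of a safety-critical system. For these one needs a small *relative* error.

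Relative approximation has been understood only in special cases. First-order rewritable queries have an FPRAS (Jung and Lutz 2012). Amarilli et al. (2025) show that unbounded regular path queries are at least as hard as two-terminal network reliability, and that some have no FPRAS unless RP = NP. Feng et al. (2026) recently found an FPRAS for two-terminal reliability, and Chen and Liu (2026) gave one for disjoint linkages. We know of no earlier classification for a propositionally closed logic.

In this paper we give such a classification, in data complexity, for all instance queries and for inconsistency. For independent assertions, an FPRAS exists exactly when the tight justifications have bounded treewidth. The lower bound assumes that the clique problem has no randomised fixed-parameter algorithm. Under the same assumption we also determine the price of dropping independence. If assertions may share context variables and the BN has bounded treewidth, only the queries with finitely many justifications remain approximable.

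The lower bound needs large treewidth, whereas our algorithm needs small pathwidth. Large binary trees fall between the two, and most of the paper is devoted to excluding them. Roughly, a tight tree contains a connected part that transmits two separate signals. Copies of this part can be rewired into a grid.

Several ideas come from earlier work. Feldmann and Marx (2023) use the width of minimal solutions to classify directed Steiner problems, and Amarilli et al. (2024) use it for walks of modular length. The hardness reduction is that of Grohe (2007). Bova et al. (2013) use the failure of congruence modularity as a source of hardness. Barto et al. (2012) show that near-unanimity templates have obstructions of bounded pathwidth; those obstructions may use an assertion many times, which tight justifications cannot. Our Markov chain on weighted partial solutions follows Jerrum et al. (2004), as did the first algorithm of Feng et al. (2026).

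## 2 Preliminaries

We first fix the reasoning problem, and then translate it into the language of homomorphisms.

### 2.1 The Description Logic $\mathcal{BALC}$

A $\mathcal{BALC}$ *knowledge base* (KB) consists of a BN $\mathcal B$ and finitely many expressions $\alpha^\kappa$. Here $\alpha$ is an $\mathcal{ALC}$ axiom, and the *context* $\kappa$ assigns values to some variables of $\mathcal B$. A *world* $\omega$ assigns values to all variables, and selects the axioms whose context it satisfies.

A *query* is a triple $Q=(\mathcal T,\Sigma,C)$, where $\mathcal T$ is an $\mathcal{ALC}$ TBox, $\Sigma$ is a finite set of concepts and role names, and $C$ is a concept. Fix an individual name $o$. An ABox $\mathcal A$ over $\Sigma$ *entails* $Q$ if $\mathcal T\cup\mathcal A\models C(o)$. Consider a KB with the certain TBox $\mathcal T$ and with assertions over $\Sigma$, and let $\mathcal A_\omega$ be the ABox selected by $\omega$. We want to compute
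$$P(Q)=\sum_{\mathcal A_\omega\text{ entails }Q}P_{\mathcal B}(\omega).$$
This is the probability of $\phi^\bot$ after adding $\neg C(o)$. For consistent KBs it is the instance probability of $C(o)$. Botha et al. set that probability to 1 for inconsistent KBs; we keep the sum, so that $C=\bot$ gives the probability of inconsistency.

The KB is *independent* if $\mathcal B$ has no edges and each assertion is labelled only by a Boolean variable of its own. The input is then an ABox with rational probabilities $p_e\in(0,1]$, written in binary. The query is always fixed. An *FPRAS* returns a value within a factor $1\pm\varepsilon$ of $P(Q)$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.

### 2.2 Templates

We view an ABox as a relational structure whose elements are the individuals other than $o$. Its assertions are called *facts*. Those that mention $o$ become unary or nullary facts over new symbols. A *core* is a structure whose endomorphisms are all bijective.

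**Lemma 1.** *For every query $Q$ there is a finite set $\mathcal H$ of finite cores, with no homomorphism between distinct members, such that an ABox entails $Q$ iff it has no homomorphism to any $H\in\mathcal H$.*

*Proof.* Introduce names for $C$ and the concepts in $\Sigma$. By Bienvenu et al. (2014), non-entailment is equivalent to having a homomorphism to one of finitely many finite structures, with $o$ sent to a marked element. Interpret the new symbols by substituting that element for $o$. Take cores, and repeatedly discard a structure that maps to another. ∎

The members of $\mathcal H$ are the *templates*, and a homomorphism to a template is a *colouring*. Our proofs use nothing about $Q$ beyond Lemma 1. They therefore also apply to unsatisfiability in any finite-domain constraint language of arity at most two.

### 2.3 Treewidth and Pathwidth

The graph of a structure joins two elements when they occur in a common fact. Treewidth and pathwidth refer to this graph. The *boundary* $\partial F$ of a set of facts consists of the elements occurring both in $F$ and in a fact outside $F$. We use four standard properties.

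- **(W1)** If the treewidth is at most $k$ and $N\ge2$ facts are marked, the facts can be divided into two *sides* that share at most $k+1$ elements, each with at least $N/3$ marked facts.
- **(W2)** If the treewidth is at most $k$ and $Z$ is a set of elements, one can delete $k+1$ elements or fewer so that no component contains more than half of $Z$.
- **(W3)** If the pathwidth is at most $k$, the facts can be ordered so that each initial segment has a boundary of size at most $k+1$.
- **(W4)** A class of unbounded treewidth has all grids as minors. A class of unbounded pathwidth contains subdivisions of all complete binary trees (Robertson and Seymour 1983; 1986).

## 3 Tight Justifications

A justification is minimal with respect to deleting assertions. It may still contain accidental coincidences between individuals, which we now remove.

**Definition 2 (tight justification).** A *justification* is an inclusion-minimal ABox that entails $Q$. A *splitting* of $M$ is an ABox with a homomorphism to $M$ that is bijective on facts. It is *proper* if this map is not injective on elements. A justification is *tight* if none of its proper splittings entails $Q$.

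**Lemma 3.** *Every justification has a splitting that is a tight justification.*

*Proof.* Among the splittings that entail $Q$, take one with the most elements. Each of its proper subsets maps to a proper subset of the justification, and so has a colouring. ∎

Hence every ABox that entails $Q$ has a *witness*: a tight justification with a homomorphism to the ABox that is injective on facts.

**Example 4.** Let $\mathcal T$ consist of $\top\sqsubseteq(B\sqcap\forall r.\neg B)\sqcup(\neg B\sqcap\forall r.B)$, with $\Sigma=\{r\}$ and $C=\bot$. Then $P(Q)$ is the probability that a random subgraph is not bipartite. The justifications are odd cycles, so their treewidth is at most 2.

**Example 5.** Let $\mathcal T$ consist of $\exists s.A\sqcup\exists t.A\sqcup\exists u.B\sqsubseteq A$ and $\exists r.B\sqcup\exists t.B\sqsubseteq B$, with $\Sigma=\{r,s,t,u,B\}$ and $C=A$. Arrange disjoint $t$-edges in a square array. Starting at $o$, link them row by row with $s$-edges. Continue with a $u$-edge, link them column by column with $r$-edges, and end in an instance of $B$. This justification is tight, and its treewidth grows with the array.

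The following is our main result. By the *clique assumption* we mean that no bounded-error randomised algorithm decides whether an $n$-vertex graph has a $k$-clique in time $f(k)n^{O(1)}$ with $f$ computable.

**Theorem 6.** *Let $Q$ be a query.*

1. *Its tight justifications have bounded treewidth iff they have bounded pathwidth.*
2. *If these widths are bounded, $P(Q)$ has an FPRAS on independent KBs.*
3. *If they are unbounded and the clique assumption holds, no randomised polynomial-time algorithm approximates $P(Q)$ within a factor 2 on independent KBs.*

Thus Example 4 is approximable, while Example 5 is not under the clique assumption. We prove part 3 in Section 4, part 1 in Sections 5 and 6, and part 2 in Section 7.

## 4 Hardness

Tightness forces a smallest entailing subset to use a single copy of each element. This lets us encode cliques.

**Theorem 7.** *If the tight justifications of $Q$ have unbounded treewidth, then the conclusion of Theorem 6(3) holds under the clique assumption.*

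*Proof.* Let a graph and a number $k$ be given. Tightness is decidable, so by (W4) we can search for a tight justification $M$ with a $k\times k$ grid minor. Let $B_{ij}$ be its branch sets and $m$ its number of facts.

Replace each element of $B_{ij}$ by one copy for each pair $(v,v')$ of vertices, where $v=v'$ if $i=j$, and $vv'$ is an edge if $i\ne j$. Keep a single copy of every other element. Two copies are *compatible* if they agree on $v$ whenever their branch sets are in the same row, and on $v'$ whenever these are in the same column. Let $\mathcal A$ contain all copies of facts of $M$ on compatible elements.

Since $\mathcal A$ maps to $M$, every subset entailing $Q$ contains a copy of each fact of $M$. If it has exactly $m$ facts, it is a splitting of $M$, and by tightness it uses one copy of each element. Such a compatible choice exists iff the graph has a $k$-clique.

Give every fact the probability $p=2^{-|\mathcal A|-3}$. If there is a clique, then $P(Q)\ge p^m$. Otherwise $P(Q)\le2^{|\mathcal A|}p^{m+1}=p^m/8$. A factor-2 approximation separates the two cases. ∎

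With shared contexts, hardness arises much earlier.

**Theorem 8.** *If $Q$ has finitely many justifications up to isomorphism, then $P(Q)$ has an FPRAS on KBs with arbitrary contexts whose BN has bounded treewidth. Otherwise, under the clique assumption, it has none even for BNs without edges.*

*Proof.* In the first case, entailment is a disjunction of polynomially many contexts. One can compute their probabilities, and sample conditionally on each, in polynomial time. The estimator of Karp et al. (1989) then applies.

In the second case, find a justification with at least $\binom k2$ facts. Let $X_1,\dots,X_k$ be independent uniform vertices of a given graph. For each $i<j$, reserve one fact and label it with every context $\{(X_i,v),(X_j,v')\}$ for which $vv'$ is an edge. Make the other facts certain. Then $P(Q)>0$ iff there is a $k$-clique. ∎

## 5 Near-Unanimity

A *polymorphism* of $H$ is a homomorphism $H^n\to H$. It is *idempotent* if it maps $(x,\dots,x)$ to $x$. It is a *near-unanimity* (NU) operation if $n\ge3$ and it returns $x$ whenever at most one argument differs from $x$.

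**Theorem 9.** *If the tight justifications have treewidth at most $k$, then every template has an NU polymorphism.*

*Proof.* Fix $H\in\mathcal H$ and consider the variety generated by its idempotent polymorphisms. We show that it is congruence meet-semidistributive and congruence modular, and hence congruence distributive. Barto (2013) proved that a finitely related finite algebra in such a variety has an NU term.

*Semidistributivity.* Suppose that $\mathcal A$ has no nullary facts and does not map to $H$. The disjoint union of $\mathcal A$ and $H$ entails $Q$. Some component of a witness does not map to $H$, and this component must lie over $\mathcal A$. So $H$ has obstructions of treewidth at most $k$; that is, it has bounded width (Feder and Vardi 1998). This implies meet-semidistributivity (Larose and Zádori 2007; Hobby and McKenzie 1988).

*Modularity.* For a 5-ary idempotent polymorphism $f$, define the binary operations
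$$f^-=f(x,y,x,y,x),\qquad f^+=f(x,y,x,y,y),\qquad f^\circ=f(x,x,y,y,y).$$
For a set $B$ of binary operations, let $D_B$ be the digraph with an arc $f^-\to f^+$ whenever $f^\circ\in B$. Write $\pi_1,\pi_2$ for the binary projections.

Suppose that $f_1,\dots,f_n$ form a path from $\pi_1$ to $\pi_2$ in $D_{\{\pi_1\}}$. Then the following operations in $(x,y,z,u)$ satisfy the identities by which Day (1969) characterised modularity:
$$m_0=x,\quad m_{2j-1}=f_j(x,u,y,z,y),\quad m_{2j}=f_j(x,u,y,z,z),\quad m_{2n+1}=u.$$
So assume that there is no such path.

Identify the diagonal of $H^2$ with $H$. For each $(h,h')$ with $h\ne h'$, and each fact of $H$ containing $h$, add the fact obtained by replacing $h$ with $(h,h')$. Since $H$ is a core, $\pi_1$ is the only idempotent polymorphism satisfying all these facts.

Add the facts one at a time, and let $B$ be the set of idempotent polymorphisms that satisfy those added so far. Initially $D_B$ has the arc $\pi_1\to\pi_2$, given by the fifth projection. At some point, adding a fact $e$ destroys the last path from $\pi_1$ to $\pi_2$. Let $K$ be the structure, and $B$ the set, just after this point. There is then an $f$ such that $f^\circ$ satisfies $K-e$, but $f^+$ is not reachable from $f^-$ in $D_B$.

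Let $N>6(k+1)$. Choose $c_1,\dots,c_n\in\{1,\dots,N\}$ so that each ordered pair of distinct indices occurs consecutively. Take copies $V_0,\dots,V_n$ of $H^2$, copies $K_1,\dots,K_N$ of $K$, and copies $S_1,\dots,S_n$ of $H^5$. Make the following identifications.

- All diagonals are identified with one copy of $H$.
- The tuples $(x,y,x,y,x)$, $(x,y,x,y,y)$ and $(x,x,y,y,y)$ of $S_j$ are identified with $(x,y)$ in $V_{j-1}$, $V_j$ and $K_{c_j}$, respectively.
- The pair $(x,y)$ is identified with $f^-(x,y)$ in the case of $V_0$, and with $f^+(x,y)$ in the case of $V_n$.

The result maps to no other template, because it contains $H$. A homomorphism to $H$ could be made the identity on $H$, and would give a path from $f^-$ to $f^+$ in $D_B$. So the result entails $Q$. Let $M$ be a witness.

For each $j$ there is a map $\chi_j$ to $H$ that violates only the copy of $e$ in $K_{c_j}$. It uses $f^-$ on $V_0,\dots,V_{j-1}$ and $f^+$ on $V_j,\dots,V_n$. It uses $f^\circ$ on $K_{c_j}$, $\pi_1$ on the other copies of $K$, and $f$ on $S_j$. On any other $S_i$ it uses $g(w(x_1,x_2),w(x_3,x_4))$, where $w$ and $g$ are its values on $V_i$ and $K_{c_i}$. Hence $M$ contains a preimage of each of the $N$ copies of $e$. Apply (W1) to these preimages.

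Fix for each element one copy from which it comes. Say that it *touches* $c$ if this copy is $K_c$, or $S_j$ with $c_j=c$, or $V_j$ with $c\in\{c_j,c_{j+1}\}$. The shared elements touch at most $2(k+1)<N/3$ indices. So there is a $j$ such that $c_j$ and $c_{j+1}$ are untouched and their copies of $e$ lie on the first and second side, respectively.

The maps $\chi_j$ and $\chi_{j+1}$ agree on the shared elements. Using $\chi_{j+1}$ on the first side and $\chi_j$ on the second colours $M$, a contradiction. ∎

## 6 From Treewidth to Pathwidth

We now prove Theorem 6(1). We start with an algebraic lemma that separates a constraint on two coordinates into steps that change one coordinate at a time. We then extract a homogeneous part from a large tight tree, and rewire copies of it.

### 6.1 Separating Two Wires

Let $P$ and $W$ be finite algebras with an NU operation $g$ of arity $r$. We call their elements *tokens* and *wires*. Let $\ell,\rho:P\to W$ and $\iota:W\to P$ be homomorphisms with $\ell\iota=\rho\iota=\mathrm{id}$. We write $t:(u,v)$ if $\ell t=u$ and $\rho t=v$.

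Let $\Gamma$ be a reflexive relation on $P$ preserved by $g$. A pair $(u,v)$ is a *left step* if $\Gamma(t,t')$ holds for some $t:(u,v)$ and $t':(v,v)$. It is a *right step* if the same holds with $t':(u,u)$. Let $\le$ be the reflexive transitive closure of all steps.

**Lemma 10.** *Suppose that $\Gamma(t,t')$.*

1. *If $(u,v)$ is $(\ell t,\ell t')$ or $(\rho t',\rho t)$, and some token $q:(u,v)$ exists, then $u\le v$.*
2. *If $\ell t'=\rho t'$, then $\ell t\le\rho t$.*

*Proof.* Call a ternary term $J$ *good* if $J(x,y,x)=x$ holds identically. Let it act on pairs by $(u,v)\mapsto(J(u,u,v),J(u,v,v))$. These actions are closed under composition: the good term
$$J_2\big(J_1(x,x,z),J_1(x,y,z),J_1(x,z,z)\big)$$
acts as $J_1$ followed by $J_2$.

The $r$ good terms $g(x,\dots,x,y,z,\dots,z)$ map $(u,v)$ to the consecutive pairs of a sequence from $u$ to $v$. If $u\not\le v$, one of these pairs is also outside $\le$. Repeat this until a pair recurs. We obtain a good term $J_0$ mapping $(u,v)$ to a pair outside $\le$, and a good term $J$ fixing that pair.

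Now suppose that one of the claims fails for $(u,v)$, where $(u,v)=(\ell t,\rho t)$ in claim 2. Apply $J_0(\iota u,\cdot\,,\iota v)$ to all the tokens involved. This preserves the hypotheses, since $\Gamma$ is reflexive. So we may assume that $u\not\le v$, that $J(u,u,v)=u$, and that $J(u,v,v)=v$.

For claim 1 with $(u,v)=(\ell t,\ell t')$, we have
$$J(q,t,\iota v):(u,v),\qquad J(q,t',\iota v):(v,v).$$
These tokens are related by $\Gamma$, so $(u,v)$ is a left step. If instead $(u,v)=(\rho t',\rho t)$, the tokens $J(\iota u,t,q)$ and $J(\iota u,t',q)$ show that it is a right step. Both conclusions contradict $u\not\le v$.

For claim 2, put $w=J(u,\ell t',v)$. The tokens $J(\iota u,t,\iota v):(u,v)$ and $J(\iota u,t',\iota v):(w,w)$ are related by $\Gamma$. Moreover,
$$J(\iota u,t',t):(u,w),\qquad J(t,t',\iota v):(w,v).$$
Claim 1 gives $u\le w\le v$, again a contradiction. ∎

### 6.2 Homogeneous Pieces

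A *piece* is a structure with some distinguished tuples of elements, called *ports*. Different ports may overlap. For a piece $G$, let $G^H$ be the relation formed by the images of its ports under homomorphisms to $H$. Gluing pieces along ports composes these relations.

Suppose that $G$ contains a path of facts that avoids the ports. A *break* $\beta$ either deletes a fact of this path, or properly splits one of its elements in two. We write $G_\beta$ for the result.

We use the following consequence of the theorem of Milliken (1979). Colour the nodes, and the ordered pairs of distinct nodes, of a sufficiently deep binary tree with a fixed number of colours. Then it contains a copy of a complete binary tree of any prescribed depth, preserving "below" and "left of", that is *homogeneous*. This means that all nodes have one colour, and the colour of $(u,v)$ depends only on whether $v$ is below, above, left of, or right of $u$.

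To derive this form, take a strong subtree on which the colour of a pair depends only on its embedding type. Inside it, give each node of the copy a level of its own followed by a branching level, in preorder. At every level other than its own branching levels, let each branch turn left.

**Lemma 11.** *Suppose that the tight justifications have treewidth at most $k$ and unbounded pathwidth. Then there are pieces $L,U$ with one port, $G$ with two ports, and $Y$ with three ports, and a path in $G$ that avoids the ports, with first fact $e_L$ and last fact $e_R$, such that the following hold.*

**(P1)** *For every template $H$, we have $L^H\cap U^H=\emptyset$. If $(x;y)\in G^H$ and $y\in L^H$, then $x\in L^H$. If $(x;y,z)\in Y^H$ and $y,z\in L^H$, then $x\in L^H$.*

**(P2)** *For every break $\beta$ there are a template $H=H_\beta$ and tuples $a,b,s\in L^H$ and $d\in U^H$ such that $G^H$ contains $(x;x)$ for $x\in\{a,b,s,d\}$, and $Y^H$ contains*
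$$(a;a,a),\quad(b;b,b),\quad(s;s,s),\quad(d;d,b),\quad(d;a,d).$$

**(P3)** *These tuples satisfy $(d;s)\in G_\beta^H$. If $\beta$ deletes $e_L$, then $s=b$. If it deletes $e_R$, then $s=a$.*

*Proof.* By (W4), take a tight justification $M$ containing a subdivision $T$ of a very deep binary tree. Represent each edge of $T$ by a fact. Put $h=4(k+1)$, and choose $c$ with $2^c>h$.

*Nested sets.* Suppose that a set $F$ of facts has $|\partial F|\le h$ and contains the subtree of $T$ below a branching node $\tau$. Consider the $2^c$ subtrees rooted $c$ levels below $\tau$.

Use (W2) twice to delete at most $2(k+1)$ elements from the graph of $F$, so that no component has more than half of $\partial F$ or more than half of these roots. More than half of the subtrees avoid the deleted elements, so two of them lie in different components. The facts of $F$ meeting these two components form disjoint sets, each with a boundary of size at most $h/2+2(k+1)=h$.

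By iteration we obtain sets $F_v$ and nodes $\tau_v$ of $T$, indexed by a deep binary tree. Both are nested like their indices, and $F_v$ contains the subtree of $T$ below $\tau_v$. Order each $\partial F_v$ to form a port.

*First homogenisation.* Let $e_v$ be an edge of $T$ directly below $\tau_v$, and let $\chi_v$ be a colouring of $M-e_v$. Colour the node $v$ by its port length, the template of $\chi_v$, and the relations of $F_v$ and $M\setminus F_v$ in all templates. Colour the pair $(u,v)$ by $\chi_v(\partial F_u)$.

Pass to a homogeneous subtree, and name its nodes by binary words. Let $d_0,b_0,a_0$ be the value of $\chi_v(\partial F_u)$ when $v$ is below, left of, and right of $u$, respectively. With $u=01$, $u_i=u(10)^i$ and $u'=u_{2h+1}$, define
$$L=F_u,\quad U=M\setminus F_u,\quad Y_0=F_u\setminus(F_{u0}\cup F_{u1}),\quad G_0=F_u\setminus F_{u'}.$$
Varying $v$ shows that $a_0,b_0,d_0$ satisfy all the conditions of (P2) not involving $s$, for the pieces $Y_0$ and $G_0$.

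For $0\le i\le2h$, consider the path in $T$ that starts with $e_{u_i0}$ and ends with $e_{u_i11}$. These paths are disjoint, so one of them avoids $\partial F_u\cup\partial F_{u'}$. It lies in $G_0$, as does every fact containing one of its elements. Take it as our path. The corresponding maps $\chi_v$ give the colourings $(d_0;b_0)$ of $G_0-e_L$ and $(d_0;a_0)$ of $G_0-e_R$.

*Second homogenisation.* Build a new, much deeper binary tree. At every node put a copy of $G_0$ followed by a copy of $Y_0$. Close the root with $U$ and the lowest ports with copies of $L$. By homogeneity of the relations, at every port the part below has relation $L^H$ and the part above has relation $U^H$.

By tightness, applying a break $\beta$ to $M$ makes it colourable in some template $H_\beta$. Therefore, for each node $v$, the new tree has a colouring $\chi_{v,\beta}$ in $H_\beta$ once its copy of $G_0$ at $v$ is broken by $\beta$.

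For the deletions of $e_L$ and $e_R$ we prescribe these colourings. Use $d_0$ on the branch leading to $v$, $a_0$ to its left, and $b_0$ to its right. Below the broken copy use $b_0$ for $e_L$, and $a_0$ for $e_R$.

Colour $(u,v)$ by the values of all the $\chi_{v,\beta}$ on the upper port of $u$, and pass to a homogeneous subtree again. For each $\beta$, let $d,b,a,s$ be the value when $v$ is below, left of, right of, and above $u$, respectively. Choose a node $u$ that has other nodes in all four positions and several levels below it.

Let $Y$ be the piece between the upper ports of $u$, $u0$ and $u1$. Let $G$ be the piece between the upper ports of $u$ and $u00$, with the path taken from the copy of $G_0$ at $u0$. Nodes $v$ outside these pieces give (P2), and $v=u0$ gives (P3). Finally, (P1) holds because $M$ has no colouring and every port has relation $L^H$ below it. ∎

### 6.3 Rewiring

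We can now combine the two lemmas.

**Theorem 12.** *If the tight justifications of $Q$ have bounded treewidth, then they have bounded pathwidth.*

*Proof.* Suppose that they have treewidth at most $k$ and unbounded pathwidth. Every template has an NU polymorphism by Theorem 9. Take the pieces of Lemma 11. Let $\Pi$ be the product of the templates $H_\beta$ over all breaks. The tuples in (P2) combine into tuples $a,d,b,s$ over $\Pi$, which satisfy (P2) in $\Pi$.

For a template $H$, let tokens be the homomorphisms $\Pi^4\to H$, and wires the homomorphisms $\Pi^3\to H$. The NU polymorphism of $H$ acts on both pointwise. Define
$$\ell t(x,y,z)=t(x,x,y,z),\qquad \rho t(x,y,z)=t(x,y,y,z),\qquad \iota w(x,x',y,z)=w(x,y,z).$$
Write $\hat t=t(a,d,b,s)$, and let $\Gamma(t,t')$ mean that $(\hat t;\hat t')\in G^H$. This relation is preserved by the NU operation, and it is reflexive by (P2).

*Claim 1. If $w\le w'$ and $w'(d,b,s)\in L^H$, then $w(d,b,s)\in L^H$.*

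First, $\ell t=\rho t$ implies $\hat t\in L^H$. To see this, glue copies of $Y$ into a tree with $r$ open lower ports, where $r$ is the arity of the NU operation. In $\Pi$, this tree can be coloured with all ports equal to $a$, to $b$, or to $s$. For each $j$ it also has a colouring with $d$ at the root and at lower port $j$, with $a$ at the earlier lower ports, and with $b$ at the later ones.

Applying $t$ to these four colourings gives one in $H$. It has $\hat t$ at the root, and $(\ell t)(a,b,s)\in L^H$ at every lower port except the $j$-th. Apply the NU operation to the $r$ colourings so obtained. The root keeps $\hat t$, and all lower ports get $(\ell t)(a,b,s)$. By (P1), $\hat t\in L^H$.

By (P1) again, each step $(w,w')$ therefore has a token $t:(w,w')$ with $\hat t\in L^H$. Applying $t$ to $(d;a,d)$, $(d;d,b)$, $(b;b,b)$ and $(s;s,s)$ gives
$$\big(w(d,b,s);\ \hat t,\ w'(d,b,s)\big)\in Y^H.$$
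The claim follows from (P1) by induction on the number of steps.

*Chains for breaks.* For each $\beta$, repeat the definitions of tokens, wires and $\Gamma$ with $H_\beta$ in place of both $\Pi$ and $H$, and with $G_\beta$ in place of $G$. By (P3), the second projection is $\Gamma$-related to the fourth. Lemma 10(2) then gives a chain of steps from the first ternary projection to the second. Let $n_\beta$ be its length.

For the deletion of $e_L$ we can take a single left step, and for the deletion of $e_R$ a single right step. This is because $s=b$ and $s=a$, respectively.

*The instance.* Let $n>3(k+1)$. Take more than $\sum_\beta n_\beta$ *blocks*, each an $n\times n$ array of copies of $G$, called *gadgets*. Give each gadget a left position and a right position. Number the positions $1,\dots,N$ block by block. Within a block, list first the left positions row by row, and then the right positions column by column.

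Take copies $W_0,\dots,W_N$ of $\Pi^3$. A *link over $(i,j)$* is a fresh copy of $\Pi^4$ in which $(x,x,y,z)$ is identified with $(x,y,z)\in W_i$, and $(x,y,y,z)$ with $(x,y,z)\in W_j$. Its port is the tuple $(a,d,b,s)$, read as a tuple of elements of $\Pi^4$. Build a structure $I$ as follows.

- Add a link over $(i-1,i)$ for each position $i$.
- For a gadget with positions $i<j$, attach its upper port to a new link over $(i-1,j)$, and its lower port to a new link over $(i,j-1)$.
- Add a copy of $\Pi$, and attach a copy of $U$ to its tuple $d$. Identify $(x,y,z)\in W_0$ with $x\in\Pi$, and $(x,y,z)\in W_N$ with $y\in\Pi$.

*Claim 2. $I$ entails $Q$.*

A colouring in $H$ would give wires $w_0,\dots,w_N$ and a homomorphism $\varphi:\Pi\to H$. Each position $i$ belongs to a gadget and has a token over $(w_{i-1},w_i)$. Hence $w_{i-1}\le w_i$ by Lemma 10(1). We have $w_N(d,b,s)=\varphi(b)\in L^H$, so Claim 1 gives $w_0(d,b,s)=\varphi(d)\in L^H$. But $\varphi(d)\in U^H$, contrary to (P1).

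*Claim 3. If $\beta$ is applied to one gadget in each of $n_\beta$ distinct blocks, the result has a colouring in $H_\beta$.*

We describe the colouring by tokens and wires over $H_\beta$, composed with the projection $\Pi\to H_\beta$. Let the wires follow the chain for $\beta$. Its $l$-th step is taken at the $l$-th broken gadget, at the left position for a left step and at the right position for a right step. Let $t_l,t_l'$ be the tokens witnessing this step.

The two links of that gadget get $t_l$ and $t'_l$. Every other link stays within one block. It gets $\iota w$ if both its wires equal $w$, and the token $t_l$ of its block otherwise. An unbroken gadget then has the same token at both ports, and can be coloured by (P2). We fix one such colouring of $G$ for each token. The copy of $U$ can be coloured because $d\in U^{H_\beta}$. This proves the claim.

*An intact block.* Let $M$ be a witness for $I$. Call a gadget *intact* if every fact on its path has a preimage in $M$, and consecutive preimages share an element.

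A gadget that is not intact determines a break. Either a fact of its path has no preimage, and we delete it. Or some path element $z$ has different preimages $z_1,z_2$ in two consecutive facts, and we split off those occurrences of $z$ that come from $z_1$. (If identifying ports has merged several facts, attribute their preimage to one of them.) In both cases $M$ still maps to $I$ after the break.

If every block had a gadget that is not intact, some $\beta$ would occur in $n_\beta$ blocks, and Claim 3 would colour $M$. So some block has only intact gadgets. Apply (W1) to the $n^2$ preimages of $e_L$ in this block.

*The contradiction.* Assign copies in this block to rows and columns as follows. A gadget and its two links belong to its row and its column. The link of a left position belongs to the row of its gadget, and a copy $W_i$ between two left positions of one row belongs to that row. Right positions are treated likewise for columns.

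Fix for each element of $I$ one copy from which it comes. The elements shared by the two sides then touch at most $k+1$ rows and $k+1$ columns.

For each gadget $g$, Claim 3 gives a map $\chi_g$ that violates only its fact $e_L$. For consecutive gadgets $g,g'$ of a row, $\chi_g$ and $\chi_{g'}$ differ only on copies belonging to that row. Suppose that the row is untouched, and that the two facts $e_L$ lie on different sides. Using $\chi_{g'}$ on the side of $g$, and $\chi_g$ on the other side, colours $M$. This is impossible.

Hence all facts $e_L$ of an untouched row lie on one side. Symmetrically, so do all facts $e_R$ of an untouched column. In an untouched row, the facts $e_L$ and $e_R$ of each gadget lie on the same side, since its intact path contains no shared element. Using one untouched column, we conclude that the facts $e_L$ of all untouched rows lie on one side. There are at least $n(n-k-1)>2n^2/3$ of them, contradicting (W1). ∎

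Treewidth never exceeds pathwidth, so this proves Theorem 6(1).

## 7 Approximation

It remains to turn bounded pathwidth into an algorithm. Let $E=\{1,\dots,m\}$, and let $\mu$ be the product measure on subsets of $E$ with probabilities $p_e\in(0,1)$. An *up-set* is a family closed under supersets. Fix a nonempty up-set $\mathcal F$ with $\emptyset\notin\mathcal F$.

**Definition 13 (cuts).** A *cut* is a pair $s=(\mathcal R_s,\mathcal D_s)$ of nonempty up-sets with $\mathcal R_s\cap\mathcal D_s\subseteq\mathcal F$. Let $\mathsf{top}=(\mathcal F,2^E)$ and $\mathsf{base}=(2^E,\mathcal F)$. A family of cuts is *complete* if every minimal member of $\mathcal F$ has an ordering $e_1,\dots,e_r$, with cuts $s_0=\mathsf{top},s_1,\dots,s_r=\mathsf{base}$ from the family, such that for all $t$
$$\{e_1,\dots,e_t\}\in\mathcal D_{s_t},\qquad\{e_{t+1},\dots,e_r\}\in\mathcal R_{s_t}.$$

**Theorem 14.** *Given a complete family of $N$ cuts and membership tests for the $\mathcal R_s$, one can approximate $\mu(\mathcal F)$ within $1\pm\varepsilon$ with probability $3/4$. The number of steps and tests is polynomial in $N$, $1/\varepsilon$ and the encoding length of $\mu$.*

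*Proof.* We construct paths of low congestion from $\mu$ conditioned on $\mathcal F$ to $\mu$. They are used only in the analysis.

*Thickening.* Call a nonzero measure $\psi$ *decreasing* if $\psi(X)/\mu(X)$ does not increase when $X$ grows. Write $|\psi|$ for its total mass. The conditional probability $r_i$ that $i\in X$, given the first $i-1$ coordinates of $X$, is then at most $p_i$.

Let $K_\psi(X)$ be obtained by adding each $i\notin X$ independently with probability $(p_i-r_i)/(1-r_i)$. This is a triangular coupling in the style of Knothe and Rosenblatt. If $X$ has law $\psi/|\psi|$, then coordinate $i$ of $K_\psi(X)$ is present with probability $p_i$. This remains true given the earlier coordinates of $X$ and all coins used for them.

*Deleting a justification.* Give $e$ the cost $2^e$. For an up-set $\mathcal D$ and $A\in\mathcal D$, let $\mathrm{can}_{\mathcal D}(A)$ be the cheapest subset of $A$ in $\mathcal D$. Let $\psi_s$ be the image of the restriction of $\mu$ to $\mathcal D_s$ under $A\mapsto A\setminus\mathrm{can}_{\mathcal D_s}(A)$. Then $|\psi_s|=\mu(\mathcal D_s)$, and
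$$\frac{\psi_s(X)}{\mu(X)}=\sum_{T\cap X=\emptyset}\mathbf 1[\mathrm{can}_{\mathcal D_s}(X\cup T)=T]\prod_{e\in T}\frac{p_e}{1-p_e}.$$
Hence $\psi_s$ is decreasing.

Draw $A$ from $\mu$ conditioned on $\mathcal F$. Take the ordering and cuts for $\mathrm{can}_{\mathcal F}(A)$, and put $X_t=A\setminus\{e_1,\dots,e_t\}\in\mathcal R_{s_t}$. The deleted set equals $\mathrm{can}_{\mathcal D_{s_t}}(A)$. Indeed, a cheaper choice together with $e_{t+1},\dots,e_r$ would be a cheaper subset of $A$ in $\mathcal F$.

*Paths.* A *state* is a pair $(s,Z)$ with $Z\in\mathcal R_s$. Two states are *adjacent* if their sets differ in at most one element. For $(s,s',e)=(s_t,s_{t+1},e_{t+1})$, define the decreasing measure
$$\theta(X)=\min\{\psi_s(X\cup\{e\}),\ \psi_{s'}(X)\}\quad\text{if }e\notin X,$$
with $\theta(X)=0$ otherwise. Using independent coins, let $Z_t=K_{\psi_{s_t}}(X_t)$ and $Y_t=K_\theta(X_{t+1})$.

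Move from $(s,Z_t)$ to $(s,Y_t\cup\{e\})$ by replacing the coordinates in the order $m,\dots,1$. Move on to $(s',Y_t)$. Then move to $(s',Z_{t+1})$ by replacing the coordinates in the order $1,\dots,m$. All of these are states, because their sets contain $X_t$ or $X_{t+1}$, as appropriate.

Concatenate these moves, and pad them to a path $\xi_0,\dots,\xi_L$ with $L=m(2m+1)$. It starts at $(\mathsf{top},A)$. It ends at $(\mathsf{base},Z)$, where $Z$ has law exactly $\mu$.

To bound the law of a state on the path, fix $t$ and $(s,s',e)$. The $\mu$-mass of the sets $A$ that have this triple and $X_{t+1}=X$ is at most $\theta(X)$. So for an upper bound we may draw $X$ from $\theta$.

In the second phase, the set consists of the first $i$ coordinates of $K_{\psi_{s'}}(X)$ followed by the remaining coordinates of $K_\theta(X)$. The first part has mass at most $|\psi_{s'}|\mu$, since $\theta\le\psi_{s'}$. The second part is independent of it, with law $\mu$.

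The same argument bounds the first phase by $|\psi_s|\mu$ when $e\le i$. When $e>i$, forcing $e$ to be present costs a factor $1/p_e$. This is cancelled because each prefix has $\theta$-mass at most $p_e$ times its $\psi_s$-mass. Summing over the triples, and including the paths that have already ended, we get
$$\Pr[\xi_j=(s,Z)]\le(Nm+1)\,\frac{\mu(\mathcal D_s)}{\mu(\mathcal F)}\,\mu(Z).\tag{1}$$

*The Markov chain.* Give $(s,Z)$ the weight $w(s,Z)=c_s\mu(Z)$, where
$$c_{\mathsf{base}}=\Lambda\ge1,\qquad c_s\ge1/\mu(\mathcal R_s).\tag{2}$$
The inequality of Harris (1960) gives $\mu(\mathcal R_s)\mu(\mathcal D_s)\le\mu(\mathcal F)$. So the right side of (1) is at most $(Nm+1)w(s,Z)$.

Let $P$ be the lazy Metropolis chain for $w$. It proposes a uniform cut and, uniformly, one of the $m+1$ ways of flipping at most one coordinate. Its Dirichlet form is
$$\mathcal E(u)=\frac1{4N(m+1)}\sum_{\xi,\xi'\text{ adjacent}}\min\{w(\xi),w(\xi')\}\,(u(\xi)-u(\xi'))^2.$$
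The probability that a given move of our path goes from $\xi$ to $\xi'$ is at most $(Nm+1)\min\{w(\xi),w(\xi')\}$. By Cauchy–Schwarz,
$$\big(\mathbb Eu(\xi_0)-\mathbb Eu(\xi_L)\big)^2\le R\,\mathcal E(u),\qquad R=4L^2N(m+1)(Nm+1).\tag{3}$$

Run the chain for $T$ steps from $(\mathsf{base},Z)$, with $Z$ drawn from $\mu$. By reversibility, the final law is $wu/\Lambda$, where $u=P^T\mathbf 1_{\mathsf{base}}$ takes values in $[0,1]$. The eigenvalues of $P$ lie in $[0,1]$, so $\mathcal E(u)\le\Lambda/(2T)$. If $q_s$ is the probability of ending at cut $s$, then
$$q_s\le\frac{c_s\mu(\mathcal R_s)}\Lambda,\qquad q_{\mathsf{base}}=\mathbb Eu(\xi_L),\qquad q_{\mathsf{top}}=\frac{c_{\mathsf{top}}\mu(\mathcal F)}\Lambda\,\mathbb Eu(\xi_0).$$

*The algorithm.* Put $\eta=\varepsilon/3$, $\Lambda=4N/\eta$ and $T=\lceil R\Lambda/\eta^2\rceil$. Initially let $c_s=1/\prod_ep_e$ for all $s\ne\mathsf{base}$, which satisfies (2).

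Estimate every $q_s$ within $\eta/\Lambda$ by independent runs. If the estimate for some $s\ne\mathsf{base}$ is at least $3/\Lambda$, halve $c_s$ and repeat. In that case $c_s\mu(\mathcal R_s)\ge2$ held before halving, so (2) is preserved. Since $c_s\ge1$ throughout, there are at most $N\log_2(1/\prod_ep_e)$ halvings. Polynomially many runs make all estimates correct with probability $3/4$.

At termination, $q_s\le4/\Lambda$ for all $s\ne\mathsf{base}$. Hence $q_{\mathsf{base}}\ge1-\eta$, and (3) gives $\mathbb Eu(\xi_0)\in[1-2\eta,1]$. Output $\Lambda/c_{\mathsf{top}}$ times the estimate of $q_{\mathsf{top}}$. The sampling error is at most $\eta/c_{\mathsf{top}}\le\eta\mu(\mathcal F)$, so the total relative error is at most $3\eta=\varepsilon$. ∎

We now construct the cuts for a query, which completes the proof of Theorem 6.

**Corollary 15.** *If the tight justifications of $Q$ have bounded treewidth, then $P(Q)$ has an FPRAS on independent KBs.*

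*Proof.* By Theorem 12, their pathwidth is at most some constant $k$. Let $E$ be the input ABox, with $m$ facts, and let $\mathcal F$ be the family of its subsets that entail $Q$. The cases $P(Q)=0$ and $\emptyset\in\mathcal F$ are immediate. Replacing probabilities equal to 1 by $1-\varepsilon/(4m)$ changes $P(Q)$ by a relative amount of at most $\varepsilon/4$.

Choose a tuple $\bar x$ of at most $k+1$ elements, and a relation $S_H\subseteq H^{|\bar x|}$ for each template. Regard each subset of $E$ as a structure on all elements of $E$. Let $\mathcal R$ contain the subsets all of whose colourings, in any $H$, send $\bar x$ into $S_H$. Let $\mathcal D$ contain those all of whose colourings send $\bar x$ outside $S_H$. These are up-sets, and a subset in both has no colouring.

Together with $\mathsf{top}$ and $\mathsf{base}$, this gives polynomially many cuts. Membership in $\mathcal R$ reduces to a constant number of homomorphism tests with prescribed values. These take polynomial time, because the templates have NU polymorphisms (Theorem 9; Feder and Vardi 1998). We discard the pairs with $E\notin\mathcal R$. Pairs with empty $\mathcal D$ are never used by the paths and do not affect the analysis.

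For completeness, take a tight splitting $M$ of a minimal member of $\mathcal F$, and order its facts by (W3). Given an initial segment, let $\bar x$ be the image of its boundary. Let $S_H$ be the set of boundary values of the colourings in $H$ of the rest of $M$. The image of the rest lies in $\mathcal R$. The image of the initial segment lies in $\mathcal D$, since otherwise $M$ would have a colouring. Theorem 14 now applies. ∎

The classification extends to TBoxes that depend on a fixed part of the BN.

**Corollary 16.** *Fix $\Sigma$, $C$, and a TBox labelled with contexts over a fixed set $V$ of variables. Allow any BN on $V$, extended by one private Boolean variable for each assertion, with parents in $V$. Under the clique assumption, the probability of entailing $C(o)$ has an FPRAS iff, for every world over $V$, the query with the selected TBox has tight justifications of bounded treewidth.*

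*Proof.* There are constantly many worlds over $V$, and given each of them the assertions are independent. Add the weighted estimates from Corollary 15. For the converse, give probability 1 to an offending world and use Theorem 7. ∎

## 8 Conclusions

We have classified the relative approximability of instance probabilities for all fixed $\mathcal{ALC}$ TBoxes and schemas with independent assertions. The boundary is the treewidth of tight justifications. The algorithm and the collapse from treewidth to pathwidth are unconditional, while the lower bounds use the clique assumption. Theorems 6 and 8 together show what independence contributes: it makes recursive and disjunctive queries, such as Example 4, approximable although they are hard with shared contexts.

Some questions remain open. We do not know whether the criterion is decidable, or whether the hard cases are always NP-hard. Our proof of the collapse relies on finite templates, so it does not cover conjunctive queries. Finally, the polynomial in Theorem 14 is large. It would be useful to know whether the faster methods of Feng et al. (2026) extend to all approximable queries.

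## References

Amarilli, A. and Ceylan, İ. İ. 2022. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. *Log. Methods Comput. Sci.* 18, 1.

Amarilli, A., Groz, B., and Wein, N. 2024. Edge-minimum walk of modular length in polynomial time. arXiv:2412.01614.

Amarilli, A., van Bremen, T., Gaspard, O., and Meel, K. S. 2025. Approximating queries on probabilistic graphs. arXiv:2309.13287.

Barto, L. 2013. Finitely related algebras in congruence distributive varieties have near unanimity terms. *Canad. J. Math.* 65, 3–21.

Barto, L., Kozik, M., and Willard, R. 2012. Near unanimity constraints have bounded pathwidth duality. In *Proc. LICS*.

Bienvenu, M., ten Cate, B., Lutz, C., and Wolter, F. 2014. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM Trans. Database Syst.* 39, 4.

Botha, L., Meyer, T., and Peñaloza, R. 2020. The probabilistic description logic BALC. arXiv:2009.13407.

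Bova, S., Chen, H., and Valeriote, M. 2013. Generic expression hardness results for primitive positive formula comparison. *Inf. Comput.* 222.

Chen, X. and Liu, K. 2026. An FPRAS for counting common bases of two matroids. arXiv:2610.06724.

Day, A. 1969. A characterization of modularity for congruence lattices of algebras. *Canad. Math. Bull.* 12, 167–173.

Feder, T. and Vardi, M. Y. 1998. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28, 57–104.

Feldmann, A. E. and Marx, D. 2023. The complexity landscape of fixed-parameter directed Steiner network problems. *ACM Trans. Comput. Theory* 15.

Feng, W., Fu, Y., and Guo, H. 2026. Approximating two-terminal network reliability. arXiv:2608.02523.

Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54, 1.

Harris, T. E. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 13–20.

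Hobby, D. and McKenzie, R. 1988. *The Structure of Finite Algebras*. AMS.

Jerrum, M., Sinclair, A., and Vigoda, E. 2004. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 671–697.

Jung, J. C. and Lutz, C. 2012. Ontology-based access to probabilistic data with OWL QL. In *Proc. ISWC*.

Karp, R. M., Luby, M., and Madras, N. 1989. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10, 429–448.

Larose, B. and Zádori, L. 2007. Bounded width problems and algebras. *Algebra Universalis* 56, 439–466.

Milliken, K. R. 1979. A Ramsey theorem for trees. *J. Combin. Theory A* 26, 215–237.

Robertson, N. and Seymour, P. D. 1983. Graph minors I: Excluding a forest. *J. Combin. Theory B* 35, 39–61.

Robertson, N. and Seymour, P. D. 1986. Graph minors V: Excluding a planar graph. *J. Combin. Theory B* 41, 92–114.

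Zese, R., Bellodi, E., Riguzzi, F., Cota, G., and Lamma, E. 2018. Tableau reasoning for description logics and its extension to probabilities. *Ann. Math. Artif. Intell.* 82, 101–130.
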